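# Necessary and Sufficient Conditions for Gaussian Limits in Concurrent Functional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly when the studentized least squares process in concurrent functional linear regression has a Gaussian limit in the supremum norm. For identically distributed continuous curves and a stable design, it has one for every continuous covariate curve if and only if the summed scores, divided by some deterministic function of time, converge to a nondegenerate Gaussian process. For general independent curves, two negligibility conditions complete the characterization. We assume no derivatives, no error moments and no homoskedasticity. The result extends the Giné–Götze–Mason theorem on Student's statistic from random variables to random functions. Fair confidence bands remain valid under the same minimal condition, and Student's t-type errors are admissible exactly when they have at least two degrees of freedom.

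**Keywords:** functional data analysis, simultaneous inference, self-normalization, converse central limit theorem, infinite variance

## 1 Introduction

The concurrent model explains a response curve by the values of predictor curves at the same time point (Hastie and Tibshirani, 1993; Ramsay and Silverman, 2005). A simultaneous confidence band in this model is usually justified by dividing the estimation error by its pointwise standard error and showing that the resulting process converges to a Gaussian process. Creutzinger et al. (2026, Theorem 1) prove such a limit theorem. They assume independent and identically distributed (iid) curves, homoskedastic errors, two continuous derivatives, and supremum moment conditions of order four.

In this paper, we replace these sufficient conditions by a condition that is necessary and sufficient (Theorem 1). The studentized process converges for every covariate curve precisely when the scores $X_i\varepsilon_i$ obey a central limit theorem under a deterministic normalization $b_n(t)$, whose order of magnitude may change with $t$. The characterization covers heteroskedastic errors, infinite variances, fixed designs, triangular arrays, and domains such as $[0,1]^2$.

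The necessity is our main contribution. It shows that studentization cannot create tightness. This is not clear in advance, because a large local excursion of one curve enters both the numerator and the standard error, and it may occur at a random time that no pointwise argument detects. We exclude such compensation by mixing independent copies of the sample along three random groups of observations, and then solving a functional equation on a finite cube.

The characterization has explicit consequences for iid curves. If the score has finite variance at a single time point, the limit theorem holds if and only if the score satisfies the ordinary central limit theorem with a nondegenerate limit (Corollary 2). Whenever the limit theorem holds, a multiplier band attains prescribed local error rates (Corollary 3). For Student's t-type errors, the exact threshold is $\nu\ge2$ degrees of freedom, however rough the continuous error paths are (Proposition 4).

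The limit theorems for functional data that we know of give sufficient conditions. This applies to Degras (2011), Dette et al. (2020) and Telschow and Schwartzman (2022) for mean functions, and to Chang and McKeague (2024) and Kneip et al. (2026) for the concurrent model. Bastian (2026) constructs fair bands for a sufficiently regular mean without a functional limit theorem, assuming $2+\delta$ moments of the supremum of the error. Recent sharp approximations for high-dimensional sums (Aronow and Lopatto, 2026; Chernozhukov et al., 2026) and self-normalized sums (Su and Zhao, 2026) concern worst-case errors under boundedness or moment conditions.

Closest to our result is the literature on converses for Student's statistic. Giné et al. (1997) settled a conjecture of Logan et al. (1973) by showing that this statistic is asymptotically standard normal exactly for centered laws in the domain of attraction of the normal law. Li et al. (2026) obtained the converse for independent triangular arrays. We use these two scalar theorems as our pointwise input. The invariance principle of Csörgő et al. (2003) concerns partial sums of real variables with one common normalizer, and Chiang et al. (2023) give a criterion for a single cluster-robust statistic. For self-normalized empirical processes, Bercu et al. (2002) prove deviation inequalities. To the best of our knowledge, no converse was available for a process that is studentized separately at each point, even for the mean of iid curves.

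Section 2 introduces the model and states the results. Section 3 gives examples, Section 4 treats elliptical errors, and Section 5 concludes. The proofs are in Appendix A.

## 2 Gaussian Limits for Concurrent Regression

Let $\mathcal T$ be a compact metric space without isolated points, such as $[0,1]$. We write $|\cdot|$ for the Euclidean or operator norm and $\|f\|=\sup_{t\in\mathcal T}|f(t)|$. For each $n$, we observe independent pairs satisfying

$$Y_i(t)=X_i^{\mathsf T}(t)\beta(t)+\varepsilon_i(t),\qquad t\in\mathcal T,\quad i=1,\dots,n,\tag{1}$$

where $X_i(t)\in\mathbb R^K$ and the paths of $X_i$ and $\varepsilon_i$ are continuous. Their laws may depend on $i$ and $n$. With $\hat\Sigma=n^{-1}\sum_iX_iX_i^{\mathsf T}$, our only further requirement is that

$$\|\hat\Sigma-\Sigma\|\xrightarrow{P}0\qquad\text{and}\qquad n^{-1}\max_i\|X_i\|^2\xrightarrow{P}0\tag{2}$$

for a deterministic, continuous, positive definite matrix function $\Sigma$. These are Assumptions 1–3 in Appendix A.

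Let $\hat\beta=\hat\Sigma^{-1}n^{-1}\sum_iX_iY_i$ be the least squares estimator and $\hat\varepsilon_i=Y_i-X_i^{\mathsf T}\hat\beta$ the residuals. Put

$$D_n=n(\hat\beta-\beta),\qquad \hat\zeta_i=\hat\Sigma^{-1}X_i\hat\varepsilon_i,\qquad \hat C_n=\sum_i\hat\zeta_i\hat\zeta_i^{\mathsf T},$$

and set these functions to zero if $\hat\Sigma(t)$ is singular for some $t$. The studentized estimation error in direction $x\ne0$ is

$$T_n(t,x)=\frac{x^{\mathsf T}D_n(t)}{v_n(t,x)},\qquad v_n(t,x)=\big(x^{\mathsf T}\hat C_n(t)x\big)^{1/2}.$$

Let $\mathcal X$ be the set of continuous covariate curves $x:\mathcal T\to\mathbb R^K\setminus\{0\}$, where nonzero vectors are identified with constant curves. For $x\in\mathcal X$, the process $T_n^x(t)=T_n(t,x(t))$ is the one studied by Creutzinger et al. (2026), with the sandwich variance estimator. A process whose denominator vanishes somewhere is defined to be identically zero.

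### 2.1 Pointwise Limits

Let $\xi_{n1},\dots,\xi_{nn}$ be independent real random variables, and suppose that $\sum_i\xi_{ni}/(\sum_i\xi_{ni}^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$, with $0/0=0$. Then there are constants $c_n>0$ such that

$$c_n^{-2}\sum_i\xi_{ni}^2\xrightarrow{P}1\qquad\text{and}\qquad c_n^{-1}\max_i|\xi_{ni}|\xrightarrow{P}0.\tag{3}$$

For an iid sequence, this follows from Giné et al. (1997) and classical properties of the normal domain of attraction. The general statement is Theorem 2.1 in the preprint of Li et al. (2026). Our results for iid sequences use only the former.

Statement (3) carries no uniformity. Applied at each $t$, it leaves open that in most samples the standard error is far from its typical size somewhere in $\mathcal T$.

### 2.2 Simultaneous Limits

#### 2.2.1 Necessary and Sufficient Conditions

**Theorem 1** *Under Assumptions 1–3, the following statements are equivalent.*

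*(a) For every $x\in\mathcal X$, the process $T_n^x$ converges in distribution in $C(\mathcal T)$ to a process whose value at each $t$ is standard normal.*

*(b) The field $T_n$ converges in distribution in $C(\mathcal T\times\mathbb S^{K-1})$ to a centered Gaussian field with unit variances.*

*(c) There are deterministic continuous functions $b_n:\mathcal T\to(0,\infty)$ and a centered continuous Gaussian process $\Gamma$, whose covariance kernel $\Omega$ has $\Omega(t,t)$ nonsingular for all $t$, such that $U_i=X_i\varepsilon_i/b_n$ satisfies*

$$\sum_{i=1}^nU_i\xrightarrow{d}\Gamma\quad\text{in }C(\mathcal T,\mathbb R^K),\tag{4}$$

$$\max_i\|U_i\|\xrightarrow{P}0,\qquad \sup_t\sum_{i=1}^n\big|\mathbb E\big[U_i(t)\mathbb 1\{\|U_i\|\le1\}\big]\big|^2\to0.\tag{5}$$

*If, for each $n$, the observations are identically distributed, then (4) implies (5). Under (c), $D_n/b_n\xrightarrow{d}\Sigma^{-1}\Gamma$, and the covariance of the limit of $T_n^x$ is the correlation kernel of*

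$$c_x(s,t)=x^{\mathsf T}(s)\Sigma^{-1}(s)\,\Omega(s,t)\,\Sigma^{-1}(t)x(t).\tag{6}$$

Statement (a) asks only for normal marginals, one covariate curve at a time. Joint normality and uniformity over all covariate values are then automatic. For $K=1$ and $X_i\equiv1$, the theorem characterizes the convergence of Student's t-process. It holds unchanged for the HC3 variance estimator, since by (2) the leverages tend to zero uniformly.

The normalization can be identified as soon as one variance is finite.

**Corollary 2** *Let $\mathcal T$ be connected, let Assumptions 1 and 4 (random sampling) hold, and suppose that $\mathbb E|X(t_0)\varepsilon(t_0)|^2<\infty$ for some $t_0$. Then (a) holds if and only if (4) holds with $b_n\equiv\sqrt n$ and nonsingular $\Omega(t,t)$. In that case, $y^2\,\mathbb P(\|X\varepsilon\|>y)\to0$ as $y\to\infty$.*

Any sufficient condition for the central limit theorem in $C(\mathcal T)$, such as those of Jain and Marcus (1975) or Hahn (1977), can be inserted here. On $[0,1]$, it is enough that the score $\xi=X\varepsilon$ is centered, has finite nonsingular covariance matrices, and satisfies $\mathbb E|\xi(s)-\xi(t)|^2\le C|s-t|^{1+\gamma}$ for some $\gamma>0$ (Billingsley, 1968, Theorem 12.3). The assumptions of Creutzinger et al. (2026) give this with $\gamma=1$. Their limit theorem therefore follows, for any uniformly consistent variance estimator.

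Their covariance formula needs one correction. It has $(\mathbb E[X(s)X^{\mathsf T}(t)])^{-1}$ in place of both outer matrices in (6). The two formulas agree for $s=t$ and for time-constant predictors, but not in general.

#### 2.2.2 Constructing the time-adaptive normalization

We outline how $b_n$ is obtained from (a). Split the indices at random into three groups and take several independent copies of the sample. For $j=(j_1,j_2,j_3)$, form a *hybrid* sample that takes group $a$ from copy $j_a$. Every hybrid has the law of the original sample.

Up to small errors, the numerator and the squared denominator of $T_n$ are additive in $(j_1,j_2,j_3)$. At a fixed time, (3) shows that their ratio $T_n$ is asymptotically additive too, and tightness extends this to all times simultaneously. Concavity of the square root permits all three additivity relations only if the denominator does not depend on $j$ (Lemma 10). Hence two independent samples have nearly the same standard errors, uniformly in $t$. A typical realization of one of them supplies $b_n$.

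#### 2.2.3 Simultaneous Confidence Bands

Kac–Rice formulas require a smooth limit, so we use multipliers to calibrate the fair bands of Liebl and Reimherr (2023). Bastian (2026) uses the same regional calibration for means, with Gaussian multipliers.

Fix $x\in\mathcal X$, $\alpha\in(0,1)$, and a partition of $\mathcal T=[0,1]$ into intervals $I_1,\dots,I_M$ of positive lengths $|I_m|$. With independent random signs $\sigma_i$, put

$$T_n^*(t)=\sum_i\sigma_i\,x^{\mathsf T}(t)\hat\zeta_i(t)\big/v_n(t,x(t)).$$

Let $\hat u_m$ be the $(1-\alpha|I_m|)$-quantile of $\sup_{I_m}|T_n^*|$ given the data, and define

$$\mathrm{SCB}(t)=\big[x^{\mathsf T}(t)\hat\beta(t)\pm\hat u_m\,v_n(t,x(t))/n\big],\qquad t\in I_m.$$

**Corollary 3** *Under Assumptions 1 and 4 and any of the statements (a)–(c),*

$$\mathbb P\big(\exists\,t\in I_m:\ x^{\mathsf T}(t)\beta(t)\notin\mathrm{SCB}(t)\big)\to\alpha|I_m|,\qquad m=1,\dots,M.$$

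The asymptotic simultaneous coverage is thus at least $1-\alpha$, with equality for $M=1$. The construction does not require knowledge of $b_n$.

## 3 Examples

Throughout, $\mathcal T=[0,1]$ and the data are iid. In the first two examples, $K=1$, $X\equiv1$, $\sigma$ is a random sign, and $R$ is independent of $\sigma$ with $\mathbb P(R>y)=(e/y)^2$ for $y\ge e$.

### 3.1 A Time-Dependent Rate

Let $\varepsilon(t)=\sigma R(\log R)^{t/2}$, which has infinite variance for every $t$. Put

$$y_n=\sqrt n(\log n)^{1/4},\qquad \ell_n=\log y_n,\qquad b_n^2(t)=2e^2n\,\ell_n^{1+t}.$$

Since $n\mathbb P(R>y_n)\to0$, we may replace $U_i$ by $V_i=U_i\mathbb 1\{R_i\le y_n\}$. These functions are centered, satisfy $\|V_i\|\le y_n(2e^2n\ell_n)^{-1/2}\to0$, and have

$$n\,\mathbb E[V_i(s)V_i(t)]=\int_{1/\ell_n}^1z^{(s+t)/2}\,dz\to\frac2{2+s+t}.$$

Moreover,

$$n\,\mathbb E|V_i(s)-V_i(t)|^2\le\int_0^1(z^{s/2}-z^{t/2})^2dz\le\tfrac12(s-t)^2.$$

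The Lindeberg theorem and the moment criterion for tightness give (4), so (a) holds. The estimation error at time $t$ has order $\{(\log n)^{1+t}/n\}^{1/2}$. No normalization that is constant in time satisfies (c).

### 3.2 Smooth Paths without a Gaussian Limit

Let $\varphi$ be infinitely differentiable and supported in $[-1,1]$, with $0\le\varphi\le1=\varphi(0)$. Let

$$\varepsilon(t)=N+\sigma R\,\varphi\big(e^R(t-\Theta)\big),$$

where $N$ is standard normal, $\Theta$ is uniform on $[0,1]$, and all variables are independent. The paths are infinitely differentiable, and $\sup_t\mathbb E|\varepsilon(t)-N|^p\le2\mathbb E[R^pe^{-R}]<\infty$ for every $p>0$. Also $\mathbb E\|\varepsilon\|^p<\infty$ for $p<2$. However, $\mathbb P(\|\varepsilon\|>y)\ge\mathbb P(R>y)/2$. By Corollary 2, (a) fails, although all finite-dimensional distributions converge.

### 3.3 The Role of the Conditions

The second part of (5) cannot be dropped for non-identical laws. If $X_i\equiv1$ and $\varepsilon_i\equiv N_i+(-1)^i$ with iid standard normal $N_i$, then (4) and the first part of (5) hold with $b_n=\sqrt n$. Yet $T_n(t,1)\xrightarrow{d}\mathcal N(0,1/2)$.

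Constant covariate curves do not suffice in (a). Consider two groups with time-constant errors, Gaussian in one group and $t_2$-distributed in the other, and let $X$ be the vector of group indicators. Every constant $x$ gives a standard normal limit. But the two score sums have orders $\sqrt n$ and $\sqrt{n\log n}$, so (c) fails.

## 4 Application: Elliptical Error Processes

Liebl and Reimherr (2023) work with scale mixtures of Gaussian processes, and Creutzinger et al. (2026) use the Student's t-type member of this class as an error model. For such errors, condition (c) reduces to a condition on one real variable.

**Proposition 4** *Let $\mathcal T=[0,1]$, let Assumptions 1 and 4 hold, and let $X$ contain an intercept. Suppose that $\|X\|\le H$ and $|X(s)-X(t)|\le H|s-t|^\gamma$ for some $\gamma\in(0,1)$ and some function $H$ of $X$ with $\mathbb EH^2<\infty$. Let $\varepsilon=RZ$, where $X$, $R>0$ and $Z$ are independent and $Z$ is a centered continuous Gaussian process with positive variances. Then (a) holds if and only if $y\mapsto\mathbb E[R^2\mathbb 1\{R\le y\}]$ is slowly varying at infinity.*

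For $R^2=\nu/\chi^2_\nu$, the tail $\mathbb P(R>y)$ is asymptotic to a multiple of $y^{-\nu}$. Hence (a) holds if and only if $\nu\ge2$. Corollary 3 applies throughout this range, including the infinite-variance case $\nu=2$.

## 5 Conclusion

Under a stable design, the Gaussian limit theorem for the studentized concurrent regression estimator is equivalent to a deterministically normalized central limit theorem for the scores. The conditions on the errors in Theorem 1 can therefore not be weakened.

The results are asymptotic and concern confidence bands. They do not cover prediction bands, serial dependence or paths with jumps. Failure of the limit theorem also does not rule out bands built on other principles, such as those of Bastian (2026). A description of the possible non-Gaussian limits of $T_n$ remains open.

## Appendix A. Proofs

Section A.1 lists the assumptions, Section A.2 contains the lemmas, and Section A.3 proves the main results. We write $\omega_\delta(f)$ for the modulus of continuity of $f$, $e_1,\dots,e_K$ for the standard basis, and $\sigma_i$ for independent random signs that are independent of everything else. Put

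$$\zeta_i=\Sigma^{-1}X_i\varepsilon_i,\qquad S_n=\sum_i\zeta_i,\qquad W_n=\sum_i\zeta_i\zeta_i^{\mathsf T},\qquad L_n=(\operatorname{tr}\hat C_n)^{1/2}.$$

**Definition 5 (Additive Arrays)** *For $q\in\mathbb N$, let $\mathcal J=\{1,\dots,2q\}^3$. An array $f:\mathcal J\to\mathbb R$ is additive if $f(j)=f_1(j_1)+f_2(j_2)+f_3(j_3)$. Let $\Delta(f)$ be the maximum-norm distance from $f$ to the additive arrays. For $r=1,\dots,q$, define the cube $Q_r=\{2r-1,2r\}^3$ and*

$$A_r(f)=\max_{j\in Q_r}\big|f(j)-(-1)^{j_1}-(-1)^{j_2}-(-1)^{j_3}\big|.$$

### A.1 Assumptions

1. **Linear model:** Model (1) holds with deterministic $\beta$ and continuous paths $X_i,\varepsilon_i$.
2. **Independence:** For each $n$, the pairs $(X_i,\varepsilon_i)$, $i\le n$, are independent.
3. **Stable design:** Condition (2) holds.
4. **Random sampling (not required for Theorem 1):** The pairs are iid copies of a fixed pair $(X,\varepsilon)$, with $\mathbb E\|X\|^2<\infty$ and $\Sigma(t)=\mathbb E[X(t)X^{\mathsf T}(t)]$ nonsingular for all $t$.

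#### A.1.1 Discussion

Assumption 4 implies Assumptions 2 and 3, by the law of large numbers in separable Banach spaces. Assumption 3 also admits deterministic designs. We impose no exogeneity condition, because the necessary centering is part of (4). In particular, $\beta$ may be a projection coefficient in a misspecified model.

### A.2 Lemmas

We use three standard tools.

**(T1) Normal convergence criterion** (Gnedenko and Kolmogorov, 1954, §26). Let the real variables $\xi_{ni}$ be independent within rows, with $\max_i\mathbb P(|\xi_{ni}|>\eta)\to0$ for all $\eta>0$ and $\sum_i\xi_{ni}\xrightarrow{d}\xi$. Then $\xi$ is normal, possibly degenerate, if and only if $\max_i|\xi_{ni}|\xrightarrow{P}0$. The latter is equivalent to $\sum_i\mathbb P(|\xi_{ni}|>\eta)\to0$ for all $\eta>0$. In that case, the mean and variance of $\sum_i\xi_{ni}\mathbb 1\{|\xi_{ni}|\le1\}$ converge to those of $\xi$.

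**(T2) Inequalities for independent continuous random functions** $V_i$ (Ledoux and Talagrand, 1991, Proposition 2.3, Lemma 6.3, Proposition 6.8 and Theorem 4.12). Let $\mathsf N$ denote $\|\cdot\|$ or $\omega_\delta$.

- *Lévy:* for symmetric $V_i$, $\ \mathbb P(\max_i\mathsf N(V_i)>\eta)\le2\,\mathbb P(\mathsf N(\sum_iV_i)>\eta)$.
- *Symmetrization:* for centered $V_i$ and $p\ge1$, the $L^p$ norms of $\mathsf N(\sum_iV_i)$ and $\mathsf N(\sum_i\sigma_iV_i)$ differ by at most a factor of 2.
- *Hoffmann-Jørgensen:* if sums of uniformly bounded symmetric summands are bounded in probability, then their norms are bounded in every $L^p$, $p<\infty$.
- *Contraction:* for $E\subset[-\lambda,\lambda]^n$, $\ \mathbb E\sup_{z\in E}|\sum_i\sigma_iz_i^2|\le4\lambda\,\mathbb E\sup_{z\in E}|\sum_i\sigma_iz_i|$.

**(T3) Fixing a realization.** Let $Z_n,Z_n'$ be independent, $f_n(Z_n,Z_n')\xrightarrow{P}0$ and $\mathbb P(Z_n'\in E_n)\to1$. Then $f_n(Z_n,z_n)\xrightarrow{P}0$ for some deterministic $z_n$ that lie in $E_n$ for large $n$. This is Fubini's theorem applied to $\min(|f_n|,1)$.

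**Lemma 6 (Linearization)** *Let $\Lambda_n^2=\min\{|S_n|^2+\operatorname{tr}W_n,\ |D_n|^2+L_n^2\}$. Under Assumptions 1 and 3, there are $\rho_n\xrightarrow{P}0$ such that, with probability tending to one,*

$$|D_n-S_n|\le\rho_n\Lambda_n\quad\text{and}\quad|\hat C_n-W_n|\le\rho_n\Lambda_n^2\quad\text{on all of }\mathcal T.$$

**Proof** Put $A=\hat\Sigma^{-1}\Sigma$, so that $\|A-I\|\xrightarrow{P}0$. We have $D_n=AS_n$ and $\hat\zeta_i=A\zeta_i-n^{-1}\hat\Sigma^{-1}X_iX_i^{\mathsf T}D_n$. Therefore,

$$\sum_i|\hat\zeta_i-A\zeta_i|^2\le|\hat\Sigma^{-1}|^2\,\frac{\max_i|X_i|^2}{n}\,D_n^{\mathsf T}\hat\Sigma D_n.$$

By (2), the stacked vectors $z=(S_n,\zeta_1,\dots,\zeta_n)$ and $\hat z=(D_n,\hat\zeta_1,\dots,\hat\zeta_n)$ thus satisfy $|\hat z-z|\le\rho|z|$ on $\mathcal T$, where $\rho=o_P(1)$ does not depend on $t$. If $\rho\le1/2$, both $|z|$ and $|\hat z|$ are at most $2\Lambda_n$. Since $|\hat C_n-W_n|\le|\hat z-z|(|z|+|\hat z|)$, we can take $\rho_n=8\rho$. ■

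In the next three lemmas, $U_1,\dots,U_n$ denotes the $n$-th row of any array of random elements of $C(\mathcal T,\mathbb R^K)$ that are independent within rows.

**Lemma 7 (Uniform Negligibility)** *Suppose that $\sum_iU_i$ is tight and $\max_i|U_i(t_n)|\xrightarrow{P}0$ for every deterministic sequence $(t_n)$. Then $\max_i\|U_i\|\xrightarrow{P}0$.*

**Proof** Let $(U_i')$ be an independent copy. By Lévy's inequality,

$$\mathbb P\big(\max_i\omega_\delta(U_i-U_i')>\eta\big)\le4\,\mathbb P\Big(\omega_\delta\Big(\sum_iU_i\Big)>\eta/2\Big).$$

The right side tends to zero as $\delta\to0$, uniformly in $n$. On a finite $\delta$-net, $\max_i|U_i-U_i'|\xrightarrow{P}0$. Hence $\max_i\|U_i-U_i'\|\xrightarrow{P}0$.

By (T3), there are deterministic continuous functions $u_{ni}$ with $\max_i\|U_i-u_{ni}\|\xrightarrow{P}0$. Choose $t_n$ to maximize $\max_i|u_{ni}(t)|$. The hypothesis at $t_n$ then gives $\max_i\|u_{ni}\|\to0$. ■

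The next lemma is a uniform version of Raikov's theorem. It adapts the usual argument that squares of a Donsker class obey a uniform law of large numbers (compare van der Vaart and Wellner, 1996, Lemma 2.10.14). Write

$$\bar U_i=U_i\mathbb 1\{\|U_i\|\le1\},\qquad\mu_i=\mathbb E\bar U_i,\qquad V_i=\bar U_i-\mu_i.$$

**Lemma 8 (Sums of Squares)** *Suppose that $\max_i\|U_i\|\xrightarrow{P}0$ and that (4) holds for a centered Gaussian $\Gamma$, where $\Omega(t,t)$ may be singular. Then:*

*(i) $\sup_n\mathbb E\|\sum_iV_i\|^4<\infty$, $\ \|\sum_i\mu_i\|\to0$, and $\sum_i\mathbb E[V_i(s)V_i^{\mathsf T}(t)]\to\Omega(s,t)$ uniformly.*

*(ii) $\sup_t|\sum_iU_i(t)U_i^{\mathsf T}(t)-\Omega(t,t)|\xrightarrow{P}0$ if and only if $\sup_t\sum_i|\mu_i(t)|^2\to0$.*

**Proof** With probability tending to one, $U_i=\bar U_i$ for all $i$.

(i) Apply the Hoffmann-Jørgensen inequality to $\sum_i(\bar U_i-\bar U_i')$, where the prime denotes an independent copy. Jensen's inequality then gives the fourth moment bound. The deterministic sequence $\sum_i\mu_i=\sum_i\bar U_i-\sum_iV_i$ is bounded in probability, hence bounded. So $\|\sum_i\bar U_i\|$ is bounded in $L^4$.

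If $(s_n,t_n)\to(s,t)$ along a subsequence, the pair $(\sum_i\bar U_i(s_n),\sum_i\bar U_i(t_n))$ converges to $(\Gamma(s),\Gamma(t))$ in law, and therefore in its first two moments. Compactness of $\mathcal T$ yields the uniform statements.

(ii) Bounded convergence gives $\mathbb E\max_i\|V_i\|^2\le4\,\mathbb E\max_i\|\bar U_i\|^2\to0$. For a unit vector $x$, symmetrization and conditional contraction give

$$\mathbb E\Big\|\sum_i\big\{(x^{\mathsf T}V_i)^2-\mathbb E(x^{\mathsf T}V_i)^2\big\}\Big\|\le8\,\mathbb E\Big[\max_i\|V_i\|\,\Big\|\sum_i\sigma_iV_i\Big\|\Big].$$

The right side tends to zero by the Cauchy–Schwarz inequality, symmetrization and (i). Polarization shows that $\sum_iV_i(t)V_i^{\mathsf T}(t)\to\Omega(t,t)$ uniformly in probability. The "if" part now follows from

$$\Big|\sum_i\bar U_i\bar U_i^{\mathsf T}-\sum_iV_iV_i^{\mathsf T}\Big|\le2\Big(\sum_i|V_i|^2\sum_i|\mu_i|^2\Big)^{1/2}+\sum_i|\mu_i|^2.$$

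For the "only if" part, let $t_n$ maximize $\sum_i|\mu_i(t)|^2$ and put $P_n=\sum_i|\bar U_i(t_n)|^2$. Then $P_n-\operatorname{tr}\Omega(t_n,t_n)\xrightarrow{P}0$. The summands lie in $[0,1]$, so $\operatorname{Var}P_n\le\mathbb EP_n$. Chebyshev's inequality forces $\mathbb EP_n$ to be bounded. Thus $P_n$ is bounded in $L^2$, and $\mathbb EP_n-\operatorname{tr}\Omega(t_n,t_n)\to0$. By (i), this difference equals $\sum_i|\mu_i(t_n)|^2+o(1)$. ■

**Lemma 9 (Identical Distributions)** *If the $U_i$ are identically distributed within rows and (4) holds for a centered Gaussian $\Gamma$, then (5) holds.*

**Proof** We check the hypothesis of Lemma 7. By passing to subsequences, assume $t_n\to t$. Let $\phi_n$ be the characteristic function of a coordinate of $U_1(t_n)$. Then $\phi_n^n$ converges locally uniformly to a normal characteristic function, which has no zeros. The continuous logarithms $n\log\phi_n$ therefore converge, and so $\phi_n\to1$.

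Now (T1) applies and gives $\max_i|U_i(t_n)|\xrightarrow{P}0$. Lemma 7 yields the first part of (5). The second follows from Lemma 8(i), because $\sum_i|\mu_i|^2=n^{-1}|\sum_i\mu_i|^2$. ■

The following deterministic lemma is the core of the converse.

**Lemma 10 (Rigidity)** *For all $q\in\mathbb N$ and $M,\eta>0$, there is $\kappa>0$ with the following property. If $\tau:\mathcal J\to[-M,M]$ and $w:\mathcal J\to[0,1]$ satisfy*

$$\min_rA_r(\tau)\le\tfrac12\qquad\text{and}\qquad\Delta(\tau)+\Delta(w)+\Delta(\tau\sqrt w)<\kappa,$$

*then $\max w-\min w<\eta$.*

**Proof** The pairs $(\tau,w)$ with $\min_rA_r(\tau)\le1/2$ and $\max w-\min w\ge\eta$ form a compact set, on which the sum of the three distances is continuous. It suffices to show that this sum has no zero there. So suppose that $\tau$, $w$ and $f=\tau\sqrt w$ are additive and that $A_r(\tau)\le1/2$. We prove that $w$ is constant.

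Let $d_a$ and $p_a$ be the increments of $\tau$ and $w$ when $j_a$ changes from $2r-1$ to $2r$. By additivity they do not depend on the other coordinates, and $d_a\ge1$. Two of $p_1,p_2,p_3$ are both nonnegative or both nonpositive. By symmetry, let these be $p_1$ and $p_2$.

Write $\theta_a=(-1)^{j_a}$ and consider a face of $Q_r$ on which $\theta_3$ is fixed. On this face,

$$\tau=\bar\tau+\tfrac12(\theta_1d_1+\theta_2d_2),$$

where the face average $\bar\tau$ satisfies $|\bar\tau-\theta_3|\le1/2$. Summing over the four vertices, additivity of $f$ gives

$$0=\sum\theta_1\theta_2f=\bar\tau\sum\theta_1\theta_2\sqrt w+\frac{d_1}2\sum\theta_2\sqrt w+\frac{d_2}2\sum\theta_1\sqrt w.\tag{7}$$

For $a=1,2$, the sum $\sum\theta_a\sqrt w$ has the sign of $p_a$ and vanishes only if $p_a=0$. Let $w_0$ be the value of $w$ at $\theta_1=\theta_2=-1$. Since $p_1p_2\ge0$, concavity gives

$$\sum\theta_1\theta_2\sqrt w=\sqrt{w_0+p_1+p_2}-\sqrt{w_0+p_1}-\sqrt{w_0+p_2}+\sqrt{w_0}\le0.$$

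If $p_1,p_2\ge0$, take the face $\theta_3=-1$. All three terms on the right of (7) are then nonnegative. If $p_1,p_2\le0$, take $\theta_3=1$, and all three are nonpositive. In both cases each term vanishes, so $p_1=p_2=0$.

Now return to the whole array. Since $p_1=0$,

$$f(2r,j_2,j_3)-f(2r-1,j_2,j_3)=d_1\sqrt{w(2r,j_2,j_3)}\qquad\text{for all }j_2,j_3.$$

The left side does not depend on $(j_2,j_3)$. Hence the second and third additive components of $w$ are constant. The same argument with $p_2=0$ shows that the first component is constant. ■

### A.3 Theorems

In Theorems 11–13, we suppose that Assumptions 1–3 and statement (a) hold. The limit of $T_n^x$ has no atom at zero, so the event on which $T_n^x$ was set to zero has vanishing probability. We disregard such events for finitely many curves at a time. We also use repeatedly that, by tightness, $T_n^x(t_n)-T_n^x(t)\xrightarrow{P}0$ whenever $t_n\to t$.

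**Theorem 11 (Pointwise Normalization)** *We have*

$$\sup_t\frac{|D_n(t)-S_n(t)|}{L_n(t)}\xrightarrow{P}0,\qquad\sup_t\frac{|\hat C_n(t)-W_n(t)|}{L_n^2(t)}\xrightarrow{P}0.\tag{8}$$

*For fixed $t$ and $x\ne0$, we have $L_n(t)/v_n(t,x)=O_P(1)$, and there are constants $c_n=c_n(t,x)>0$ with*

$$\frac{v_n(t,x)}{c_n}\xrightarrow{P}1,\qquad\frac{\max_i|x^{\mathsf T}\zeta_i(t)|}{c_n}\xrightarrow{P}0,\qquad T_n(t,x)-\frac{x^{\mathsf T}S_n(t)}{c_n}\xrightarrow{P}0.\tag{9}$$

**Proof** Since $L_n^2(t)=\sum_av_n^2(t,e_a)$, we have $|D_n|\le\max_a\|T_n^{e_a}\|\,L_n$. Lemma 6 gives (8).

For the second claim, it suffices to show that $v_n(t,y)/v_n(t,x)=O_P(1)$ for unit vectors $x,y$. Suppose not. Then there are $c>0$ and increasing integers $n_m$, $m\ge2$, such that

$$\mathbb P\big(v_{n_m}(t,x)<m^{-2}v_{n_m}(t,y)\big)>c.$$

The paths of $v_{n_m}$ are continuous and $t$ is not isolated. By Fatou's lemma, we can choose distinct $t_m\ne t$ with $t_m\to t$ such that

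$$E_m=\{v_{n_m}(t_m,x)<m^{-2}v_{n_m}(t_m,y)\}$$

also has probability greater than $c$. Tietze's theorem gives a continuous $h:\mathcal T\to[0,1/2]$ with $h(t_m)=1/m$ and $h(t)=0$. The curves $x\pm hy$ belong to $\mathcal X$, and so

$$T^\pm:=T_{n_m}(t_m,x\pm y/m)=T_{n_m}(t,x)+o_P(1).$$

Because $v_{n_m}(t_m,\cdot)$ is a seminorm, on $E_m$ we have

$$\left|\frac{m\,v_{n_m}(t_m,x\pm y/m)}{v_{n_m}(t_m,y)}-1\right|\le\frac1m.$$

Subtracting the numerators of $T^+$ and $T^-$ therefore gives, on $E_m$,

$$2|T_{n_m}(t_m,y)|\le|T^+-T^-|+(|T^+|+|T^-|)/m=o_P(1).$$

This contradicts $\mathbb P(E_m)>c$ and $T_{n_m}(t_m,y)\xrightarrow{d}\mathcal N(0,1)$.

Together with (8), the second claim yields $x^{\mathsf T}W_n(t)x/v_n^2(t,x)\xrightarrow{P}1$ and

$$x^{\mathsf T}S_n(t)\big/(x^{\mathsf T}W_n(t)x)^{1/2}=T_n(t,x)+o_P(1).$$

Applying (3) to $\xi_{ni}=x^{\mathsf T}\zeta_i(t)$ proves (9). ■

**Theorem 12 (Uniform Concentration of the Sandwich Estimator)** *There are deterministic, continuous, positive semidefinite matrix functions $C_n$ with positive trace such that*

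$$\sup_t\frac{|\hat C_n(t)-C_n(t)|}{\operatorname{tr}C_n(t)}\xrightarrow{P}0.$$

**Proof** *Step 1: Hybrid samples.* Take $2q$ independent copies of the sample and, independently, iid labels $g_1,\dots,g_n$ that are uniform on $\{1,2,3\}$. For $j\in\mathcal J$, hybrid $j$ takes its $i$-th observation from copy $j_{g_i}$. We mark its statistics with the superscript $[j]$.

Each hybrid has the law of the original sample, so (a) and Theorem 11 apply to it. For every $t$, the entries of $S_n^{[j]}(t)$ and $W_n^{[j]}(t)$ are exactly additive in $j$.

Fix a unit vector $x$, and define arrays indexed by $j$ through

$$\tau_{n,t}(j)=T_n^{[j]}(t,x),\qquad w_{n,t}(j)=\frac{x^{\mathsf T}\hat C_n^{[j]}(t)x}{L_*^2(t)},\qquad L_*(t)=\max_jL_n^{[j]}(t).$$

Then $0\le w_{n,t}\le1$ and $\tau_{n,t}(j)\sqrt{w_{n,t}(j)}=x^{\mathsf T}D_n^{[j]}(t)/L_*(t)$. For fixed $q$, (8) implies

$$\sup_t\big\{\Delta(w_{n,t})+\Delta(\tau_{n,t}\sqrt{w_{n,t}})\big\}\xrightarrow{P}0.\tag{10}$$

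*Step 2: The ratios are asymptotically additive.* Fix $t$. Put $\xi_i=x^{\mathsf T}\zeta_i(t)/c_n$ and $\bar\xi_i=\xi_i\mathbb 1\{|\xi_i|\le1\}$. By (9) and (T1),

$$\sum_i\mathbb E\bar\xi_i\to0,\qquad\sum_i\operatorname{Var}\bar\xi_i\to1,\qquad\sum_i\mathbb P(|\xi_i|>\eta)\to0\quad\text{for all }\eta>0.$$

The vectors $(\bar\xi_i^{[j]})_{j\in\mathcal J}$ are independent over $i$ and bounded. By the last relation, they satisfy Lindeberg's condition after centering. Conditioning on $g_i$ shows that

$$\operatorname{Cov}\big(\bar\xi_i^{[j]},\bar\xi_i^{[j']}\big)=\tfrac13\,\#\{a:j_a=j_a'\}\operatorname{Var}\bar\xi_i.$$

Hence $\tau_{n,t}\xrightarrow{d}\tau$, where

$$\tau(j)=(N_{1,j_1}+N_{2,j_2}+N_{3,j_3})/\sqrt3$$

with iid standard normal $N_{a,l}$. This array is additive, so $\Delta(\tau_{n,t})\xrightarrow{P}0$. The function $\Delta$ is Lipschitz, and each of the finitely many processes $t\mapsto\tau_{n,t}(j)$ is tight. Approximation on finite nets gives

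$$\sup_t\Delta(\tau_{n,t})\xrightarrow{P}0.\tag{11}$$

*Step 3: A suitable cube exists at every time.* The events $\{A_r(\tau)<1/4\}$, $r\le q$, are independent. Their common probability $p>0$ is an absolute constant. Given $\eta>0$, choose $\delta>0$ such that

$$\limsup_n\mathbb P\big(\omega_\delta(T_n^x)>1/4\big)\le p\eta/16,$$

and choose a $\delta$-net of $\mathcal T$ with $N$ points. Neither choice depends on $q$. Take $q$ so large that a binomial $(q,p)$ variable exceeds $pq/2$ with probability at least $1-\eta/N$.

By the portmanteau theorem for open sets, with probability at least $1-\eta-o(1)$, every net point $t$ has more than $pq/2$ cubes with $A_r(\tau_{n,t})<1/4$.

Call a cube irregular if $\omega_\delta(T_n^{[j]}(\cdot,x))>1/4$ at one of its eight vertices. The expected number of irregular cubes is at most $pq\eta/2+o(1)$. By Markov's inequality, fewer than $pq/2$ cubes are irregular with probability at least $1-\eta-o(1)$.

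On the intersection of these two events, every net point has a cube with $A_r<1/4$ that is not irregular. Consequently, for all sufficiently large $q$,

$$\liminf_n\mathbb P\Big(\sup_t\min_rA_r(\tau_{n,t})\le\tfrac12\Big)\ge1-2\eta.\tag{12}$$

*Step 4: Rigidity.* Let $\mathcal E$ consist of the vectors $e_a$ and $(e_a+e_b)/\sqrt2$, $a<b$. Fix $\eta\le1/(2K)$ and a $q$ for which (12) holds for all $x\in\mathcal E$. By tightness, choose $M$ such that, for each such $x$, we have $\sup_{t,j}|\tau_{n,t}(j)|\le M$ with probability at least $1-\eta$.

Lemma 10 and (10)–(12) show that, with probability at least $1-3K^2\eta-o(1)$,

$$\big|x^{\mathsf T}\big(\hat C_n^{[j]}(t)-\hat C_n^{[j']}(t)\big)x\big|\le\eta L_*^2(t)\qquad\text{for all }t,\ j,\ j'\text{ and }x\in\mathcal E.$$

On this event, each difference $\hat C_n^{[j]}-\hat C_n^{[j']}$ has trace at most $K\eta L_*^2$ and, by polarization, norm at most $2K\eta L_*^2$. The trace bound gives $L_*^2\le2\operatorname{tr}\hat C_n^{[j']}$ for every $j'$.

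The hybrids $(1,1,1)$ and $(2,2,2)$ are two independent copies of the sample, whatever $q$ is. Write $\hat C_n$ and $\hat C_n'$ for their sandwich estimators. On the event above, $|\hat C_n-\hat C_n'|\le4K\eta\operatorname{tr}\hat C_n'$ on all of $\mathcal T$. Since $\eta$ is arbitrary,

$$\sup_t|\hat C_n(t)-\hat C_n'(t)|\big/\operatorname{tr}\hat C_n'(t)\xrightarrow{P}0.$$

By (T3), we can take for $C_n$ a realization of $\hat C_n'$ whose trace is positive everywhere. ■

**Theorem 13 (CLT for the Scores)** *Let $b_n=(\operatorname{tr}C_n)^{1/2}$. There is a continuous positive definite matrix function $B$ with $\|W_n/b_n^2-B\|\xrightarrow{P}0$. Moreover, $J_n=S_n/b_n$ converges in distribution in $C(\mathcal T,\mathbb R^K)$ to a centered Gaussian process $J$ with $\operatorname{Cov}J(t)=B(t)$.*

**Proof** Put $B_n=C_n/b_n^2$, which has trace one. Theorem 12 and (8) give $\|L_n/b_n-1\|\xrightarrow{P}0$ and $\|W_n/b_n^2-B_n\|\xrightarrow{P}0$. They also give, for each vector $x\ne0$,

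$$\sup_t\big|x^{\mathsf T}J_n(t)-T_n(t,x)\,(x^{\mathsf T}B_n(t)x)^{1/2}\big|\xrightarrow{P}0.\tag{13}$$

*Step 1: Pointwise convergence of $B_n$.* Fix $t$, and let $B_n(t)\to B$ along a subsequence. Since $L_n(t)/v_n(t,x)=O_P(1)$ for every $x\ne0$, the matrix $B$ is positive definite. By (13) and the Cramér–Wold device, $J_n(t)\xrightarrow{d}\mathcal N(0,B)$ along the subsequence. Thus $(T_n(t,x),T_n(t,y))$ has a normal limit with correlation

$$x^{\mathsf T}By\big/(x^{\mathsf T}Bx\;y^{\mathsf T}By)^{1/2}.$$

For linearly independent $x,y$, this limit does not depend on the subsequence. Indeed, for $s\ne t$ there is a curve in $\mathcal X$ with values in the segment $[x,y]$ that equals $x$ at $t$ and $y$ at $s$. By (a), the pair $(T_n(t,x),T_n(s,y))$ converges along the full sequence. As $s\to t$, tightness of $T_n^y$ makes $T_n(s,y)-T_n(t,y)$ small in probability, uniformly in $n$. So all subsequential limits of $(T_n(t,x),T_n(t,y))$ coincide.

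If $B'$ is a second limit point of $B_n(t)$, it follows that $x^{\mathsf T}By=0$ implies $x^{\mathsf T}B'y=0$. Every vector is therefore an eigenvector of $B^{-1}B'$, and $B'$ is a multiple of $B$. The traces agree, so $B'=B$. We have shown that $B_n(t)\to B(t)$ and $J_n(t)\xrightarrow{d}\mathcal N(0,B(t))$, with $B(t)$ positive definite.

*Step 2: Uniform convergence of $B_n$.* Along any subsequence, let $t_n\to t$ and $B_n(t_n)\to B'$. By (13) and tightness,

$$x^{\mathsf T}J_n(t_n)=\lambda(x)\,x^{\mathsf T}J_n(t)+o_P(1),\qquad\lambda(x)=\Big(\frac{x^{\mathsf T}B'x}{x^{\mathsf T}B(t)x}\Big)^{1/2}.$$

The left side is linear in $x$, and the limit of $J_n(t)$ is nondegenerate. For linearly independent $x,y$, this forces

$$\lambda(x+y)(x+y)=\lambda(x)x+\lambda(y)y,$$

and hence $\lambda(x)=\lambda(y)$. Since $\lambda$ is also invariant under scaling, it is constant. Comparing traces gives $B'=B(t)$.

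Thus $B_n(t_n)\to B(t)$ whenever $t_n\to t$, also along subsequences. On a compact metric space, this implies that $B$ is continuous and $\|B_n-B\|\to0$.

*Step 3: Convergence of $J_n$.* By (13) with $x=e_a$ and Step 2, $J_n$ is tight. Let $J$ be a subsequential limit.

By (9), $c_n(t,x)/b_n(t)\to(x^{\mathsf T}B(t)x)^{1/2}$, and so $\max_i|\zeta_i(t)|/b_n(t)\xrightarrow{P}0$ for each $t$. Every finite linear combination of values of $J_n$ is therefore a sum of independent variables whose maximum tends to zero. By (T1), $J$ is Gaussian. Step 1 gives $J(t)\sim\mathcal N(0,B(t))$.

For $s\ne t$, choose $x\in\mathcal X$ with $x(s)=e_a$ and $x(t)=e_b$, and let $G^x$ be the limit in (a). By (13),

$$\mathbb E[J_a(s)J_b(t)]=\{B_{aa}(s)B_{bb}(t)\}^{1/2}\,\mathbb E[G^x(s)G^x(t)].$$

The law of $J$ therefore does not depend on the subsequence. ■

**Proof of Theorem 1** The statement on identical distributions is Lemma 9.

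*(a) implies (c).* Take $b_n$ from Theorem 13. Since $U_i=\Sigma\zeta_i/b_n$, statement (4) holds with $\Gamma=\Sigma J$, and $\Omega(t,t)=\Sigma(t)B(t)\Sigma(t)$ is nonsingular. For identical distributions, Lemma 9 completes the argument.

In general, let $(t_n)$ be any sequence in $\mathcal T$ and put $\xi_{ni}=e_a^{\mathsf T}U_i(t_n)$. By Theorem 13,

$$\sup_t\Big|\sum_iU_i(t)U_i^{\mathsf T}(t)-\Omega(t,t)\Big|\xrightarrow{P}0.\tag{14}$$

Passing to subsequences on which $t_n$ converges, we see from (4) and (14) that $\sum_i\xi_{ni}/(\sum_i\xi_{ni}^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$. Since $\sum_i\xi_{ni}^2=O_P(1)$, statement (3) gives $\max_i|\xi_{ni}|\xrightarrow{P}0$. Lemma 7 yields the first part of (5). Lemma 8(ii) and (14) yield the second.

*(c) implies (b).* Lemma 8(ii) gives (14). Put $B(t)=\Sigma^{-1}(t)\Omega(t,t)\Sigma^{-1}(t)$. Then $(S_n/b_n,W_n/b_n^2)\xrightarrow{d}(\Sigma^{-1}\Gamma,B)$ in the supremum norm. In particular, $\|\Lambda_n/b_n\|=O_P(1)$, so by Lemma 6 the pair $(D_n/b_n,\hat C_n/b_n^2)$ has the same limit.

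The smallest eigenvalue of $B$ is bounded away from zero. By the continuous mapping theorem, $T_n$ converges in $C(\mathcal T\times\mathbb S^{K-1})$ to

$$G(t,x)=x^{\mathsf T}\Sigma^{-1}(t)\Gamma(t)\big/(x^{\mathsf T}B(t)x)^{1/2}.$$

This proves (b) and formula (6).

*(b) implies (a).* The field is identically zero only with vanishing probability. Otherwise, $T_n^x(t)=T_n(t,x(t)/|x(t)|)$, which is a continuous function of the field. ■

**Proof of Corollary 2** Sufficiency is contained in Theorem 1. For necessity, assume (c) and write $\xi=X\varepsilon$. Multiplying $b_n$ by a fixed positive continuous function, we may assume that $\mathbb E|\Gamma(t)|^2=1$ for all $t$. Apply Lemmas 9 and 8 to $U_i$ and to $U_i(\cdot)-U_i(s)$. This gives

$$\sup_t\Big|\sum_i|U_i(t)|^2-1\Big|\xrightarrow{P}0,\qquad\sum_i|U_i(t)-U_i(s)|^2\xrightarrow{P}\varrho^2(s,t):=\mathbb E|\Gamma(t)-\Gamma(s)|^2.\tag{15}$$

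By the law of large numbers, $b_n^2(t)/n\to\lambda^2(t):=\mathbb E|\xi(t)|^2\in(0,\infty]$.

Suppose that $\lambda(s)<\infty=\lambda(t)$. Split the sum below according to whether $|\xi_i(t)|\le A$. The Cauchy–Schwarz inequality and $\sqrt n/b_n(t)\to0$ give

$$\sum_i|U_i(s)||U_i(t)|\le\lambda(s)^{-1}\big(\mathbb E\big[|\xi(s)|^2\mathbb 1\{|\xi(t)|>A\}\big]\big)^{1/2}+o_P(1).$$

Letting $A\to\infty$, we find from (15) that $\varrho^2(s,t)=2$. But $\varrho$ is continuous and vanishes on the diagonal. The set $\{\lambda<\infty\}$ is therefore open and closed. It contains $t_0$, so it equals $\mathcal T$.

Now (15) and the law of large numbers give $\varrho^2(s,t)=\mathbb E|\xi(s)/\lambda(s)-\xi(t)/\lambda(t)|^2$. Let $t_n\to t$. Then $\xi(t_n)/\lambda(t_n)\to\xi(t)/\lambda(t)$ in $L^2$, while $\xi(t_n)\to\xi(t)$ almost surely. Since $\mathbb P(\xi(t)\ne0)>0$, it follows that $\lambda(t_n)\to\lambda(t)$.

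Hence $|\xi(t_n)|^2\to|\xi(t)|^2$ in $L^1$, and $n^{-1}\sum_i|\xi_i(t_n)|^2\xrightarrow{P}\lambda^2(t)$. By (15), $b_n(t_n)/\sqrt n\to\lambda(t)$. Thus $b_n/\sqrt n\to\lambda$ uniformly, and $n^{-1/2}\sum_i\xi_i\xrightarrow{d}\lambda\Gamma$.

Finally, Lemma 9 gives $n^{-1/2}\max_i\|\xi_i\|\xrightarrow{P}0$. So $n\,\mathbb P(\|\xi\|>\sqrt n)\to0$, and the tail statement follows by monotonicity. ■

**Proof of Corollary 3** We use the two-copy argument of Hoeffding (1952). Let $(\sigma_i')$ be a second sequence of signs. We first show that

$$\Big(\sum_i\sigma_iU_i,\ \sum_i\sigma_i'U_i\Big)\xrightarrow{d}(\Gamma,\Gamma'),\tag{16}$$

where $\Gamma'$ is an independent copy of $\Gamma$.

We may replace $U_i$ by $\bar U_i$. The two sums are then centered and uncorrelated. Their covariances converge to $\Omega$ by Lemma 8(i) and (5), and Lindeberg's condition follows from (5). For tightness, write

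$$\sum_i\sigma_i\bar U_i=\sum_i\sigma_iV_i+\mu_1\sum_i\sigma_i.$$

The last term has norm at most $n\|\mu_1\|\to0$. By symmetrization and Lemma 8(i),

$$\mathbb E\,\omega_\delta\Big(\sum_i\sigma_iV_i\Big)\le2\,\mathbb E\,\omega_\delta\Big(\sum_iV_i\Big)\to2\,\mathbb E\,\omega_\delta(\Gamma),$$

which tends to zero with $\delta$. This proves (16).

Next,

$$\frac1{b_n}\sum_i\sigma_i\hat\zeta_i=\hat\Sigma^{-1}\Big\{\sum_i\sigma_iU_i-\Big(\frac1n\sum_i\sigma_iX_iX_i^{\mathsf T}\Big)\frac{D_n}{b_n}\Big\}.$$

The average on the right tends to zero uniformly by the law of large numbers, and $\|D_n/b_n\|=O_P(1)$. The two versions of $T_n^*$ therefore converge jointly to independent copies of the limit $G^x$ of $T_n^x$.

Let $F_m$ be the distribution function of $\sup_{I_m}|G^x|$. A centered Gaussian measure on $C[0,1]$ charges every ball around zero, and $G^x$ has unit variances. Hence $F_m(0)=0$ and $0<F_m<1$ on $(0,\infty)$. Since $\log F_m$ is concave (Borell, 1974), $F_m$ is continuous and strictly increasing there.

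The conditional distribution function $\hat F_m$ of $\sup_{I_m}|T_n^*|$ now satisfies $\mathbb E\hat F_m(u)\to F_m(u)$ and $\mathbb E\hat F_m^2(u)\to F_m^2(u)$. Thus $\hat F_m(u)\xrightarrow{P}F_m(u)$ for every $u$, and $\hat u_m\xrightarrow{P}F_m^{-1}(1-\alpha|I_m|)$. Slutsky's theorem completes the proof. ■

**Proof of Proposition 4** The slow variation in the statement is equivalent to the existence of constants $a_n>0$ with

$$a_n^{-1}\sum_iR_i^2\xrightarrow{P}1\tag{17}$$

(Bingham et al., 1987, Theorem 8.8.1). Let $\sigma_Z$ be the covariance kernel of $Z$.

Suppose that (a) holds. Fix $t$ and take the intercept coordinate in (4), say the first. Conditioning on the $R_i$ gives, for all real $u$,

$$\mathbb E\exp\Big(-\frac{u^2\sigma_Z(t,t)}{2b_n^2(t)}\sum_iR_i^2\Big)\to\exp\big(-u^2\Omega_{11}(t,t)/2\big).$$

The continuity theorem for Laplace transforms yields (17).

Conversely, assume (17). The function $\psi(u)=\mathbb E(1-e^{-uR^2})$ is increasing and concave, with $\psi(0)=0$ and $n\psi(u/a_n)\to u$. Let $h\ge0$ be an integrable function of $X$. Since $\psi(uh/a_n)\le(1+uh)\psi(1/a_n)$, dominated convergence gives $n\,\mathbb E\psi(uh/a_n)\to u\,\mathbb Eh$. By Laplace transforms again,

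$$a_n^{-1}\sum_iR_i^2h(X_i)\xrightarrow{P}\mathbb Eh(X).\tag{18}$$

By linearity, (18) holds for all integrable $h$.

Take $b_n\equiv\sqrt{a_n}$. Given all $(X_i,R_i)$, the process $\sum_iU_i$ is centered Gaussian. By (18), its conditional covariance converges in probability to $\Omega(s,t)=\sigma_Z(s,t)\,\mathbb E[X(s)X^{\mathsf T}(t)]$. This proves finite-dimensional convergence, with nonsingular $\Omega(t,t)$.

For tightness, let $\tilde Z=Z+\max_t\sigma_Z(t,t)^{1/2}\,Z_\gamma$, where $Z_\gamma$ is an independent fractional Brownian motion of index $\gamma$. Its canonical metric $\varrho$ is uniformly equivalent to the usual metric on $[0,1]$. The conditional increment variances of each coordinate of $\sum_iU_i$ are at most $K_n^2\varrho^2(s,t)$, where

$$K_n^2=2a_n^{-1}\sum_iR_i^2H_i^2=O_P(1).$$

Let $V$ be any centered continuous Gaussian process with increment variances at most $\varrho^2$. Take a minimal $\delta$-net for $\varrho$, of size $N(\delta)$. Apply the Sudakov–Fernique inequality on each ball of radius $2\delta$ around a net point, and Gaussian concentration to the maximum over these balls. This gives

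$$\mathbb E\sup_{\varrho(s,t)\le\delta}|V(s)-V(t)|\le4\,\mathbb E\sup_{\varrho(s,t)\le2\delta}|\tilde Z(s)-\tilde Z(t)|+4\delta\sqrt{2\log N(\delta)}.$$

Both terms tend to zero with $\delta$ because $\tilde Z$ has continuous paths. For the second term, this is Sudakov's theorem (Ledoux and Talagrand, 1991, Corollary 3.19). Applying the bound conditionally to the coordinates of $K_n^{-1}\sum_iU_i$ proves tightness. Hence (4) holds, and Theorem 1 gives (a). ■
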